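\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\luka}{{\L}ukasiewicz}
\newcommand{\ktruth}{\textup{$K$-\textsc{Truth}}}
\newcommand{\ptime}{\textup{\textsc{PTime}}}
\newcommand{\conp}{\textup{coNP}}
\newcommand{\mpg}{\textup{MPG}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\clip}{\operatorname{clip}}

\title{MV-Datalog Beyond Conjunction: The Complexity of\\ Minimal Fuzzy Models for Monotone \luka{} Connectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimal fuzzy models of MV-Datalog are optima of linear programs, which makes fuzzy fact entailment tractable. This result is stated for rules whose bodies are conjunctions.

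We determine what happens when bodies are built from any finite set of monotone connectives of \luka{} logic that includes its conjunction. For every such set and every rational degree $K$ of rule satisfaction, the data complexity of entailment is in \ptime, is polynomial-time Turing equivalent to mean-payoff games, or is \conp-complete. A decidable criterion tells the cases apart, and all three occur.
We also extend the characterisation by one linear program to a sequence of linear programs for a class of monotone, possibly non-convex, piecewise linear connectives with rational coefficients. This yields a \ptime/\conp{} dichotomy for all finite sets of monotone rational piecewise linear connectives that contain strong conjunction and disjunction.
Throughout, heads are atoms, variables range over the active domain, and truth degrees are rationals in binary.
\end{abstract}

\section{Introduction}

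MV-Datalog was introduced by \citet{LSG22} for reasoning with observations that carry a degree of confidence. It interprets Datalog rules in infinite-valued \luka{} logic and asks that each rule hold to degree at least $K$. Their main theorem identifies the minimal $K$-fuzzy model with the optimal solution of a linear program. As a consequence, entailment is in \ptime{} in data complexity.

A conjunction is never more true than its weakest conjunct, so the rules of MV-Datalog cannot accumulate evidence. For example, we may want two weak reports about an image to support a label more strongly than either does alone. \luka{} logic has a connective for this, the strong disjunction $\oplus$, and it defines infinitely many other monotone connectives.

Minimal models still exist when such connectives occur in bodies, but it is no longer clear how to find them. The rule $P\oplus P\to P$ is fully satisfied only by the degrees $0$ and $1$, so its models are not the feasible region of a linear program. The rule $P\oplus E\to P$, with $E$ true to degree $2^{-k}$, needs $2^k$ applications to reach its fixed point. We ask for which connectives the tractability of MV-Datalog survives.

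\paragraph{Related Work}
The closest work is that of \citet{LSWG24}, who prove tractability for arbitrary t-norms, counting each t-norm evaluation as one step. Their truth-greedy chase, like the algorithm of \citet{Knuth77}, uses the fact that a body is at most as true as each of its atoms. \citet{BSVD14} study ground \luka{} programs with more general bodies. They identify tractable subclasses and relate the general negation-free case to an open problem on integer equations.

Least solutions of monotone equations are also central to program analysis. \citet{LS07} and \citet{GLRSSW09} solve integer systems with addition, maxima and minima with constants in polynomial time by accelerating cycles. After scaling, this already covers the connectives $\otimes,\oplus,\max$, and our Lemma~\ref{lem:acc} adapts their idea. Strategy iteration handles general minima \citep{GS11,MS26}, but does not come with a polynomial bound. \citet{BM18} study the related max-closed semilinear constraints, and place subclasses in \ptime{} and in $\mathrm{NP}\cap\conp$. On the side of lower bounds, \citet{BKNV11} prove hardness for fixed points of integer bound propagation, which involves rounding. \citet{CLSS25} prove hardness for min-max equations when any solution, rather than the least one, is sought. We know of no earlier classification of the connectives of \luka{} logic by the complexity of their minimal models.

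\paragraph{Contributions}
All connectives below are monotone, and all bounds refer to data complexity with truth degrees in binary.
\begin{itemize}
\item We classify every finite set of \luka{} connectives containing $\otimes$, for every rational $K\in(0,1]$ (Theorem~\ref{thm:main}). Entailment is in \ptime, equivalent to mean-payoff games, or \conp-complete. The lower bounds do not assume that $\min$ or $\oplus$ is available. The case can depend on $K$.
\item We show that a linear number of linear programs yields the minimal model for all rational connectives without \emph{ridges} (Theorem~\ref{thm:lp}). This permits unrestricted recursion through $\otimes$, $\oplus$, maxima, weighted means and strong existential quantification in bodies.
\item For sets of rational connectives that contain $\otimes$ and $\oplus$, we show that entailment is \conp-complete whenever neither of our two polynomial algorithms applies (Theorem~\ref{thm:rat}).
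\end{itemize}

\paragraph{Structure}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:luka} presents the classification, and Section~\ref{sec:rat} treats rational connectives. Section~\ref{sec:concl} lists open questions. The lemmas are proved in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

We order vectors coordinatewise and write $\vee$ and $\wedge$ for coordinatewise maximum and minimum. In such expressions a scalar stands for a constant vector. The $i$-th unit vector is $e_i$, and $\clip_{[\theta,\theta']}(x)=\min\{\theta',\max\{\theta,x\}\}$.

\paragraph{Connectives}
A \emph{rational connective} is a continuous monotone function $f\colon[0,1]^k\to[0,1]$ that agrees at each point with one of finitely many affine functions with rational coefficients. The \emph{pieces} of $f$ are the affine functions that agree with it on a non-empty open set. For a piece $\ell$, we write $\ell_i\ge0$ for the coefficient of the $i$-th argument.

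We call $f$ a \emph{\luka{} connective} if all coefficients and constant terms of its pieces are integers. By the theorem of \citet{McN51}, these are exactly the monotone truth functions of formulas of \luka{} logic. Examples are $\min$, $\max$, and
\[
x\otimes y=\max\{0,x+y-1\},\qquad x\oplus y=\min\{1,x+y\}.
\]
Throughout, $\F$ is a fixed finite set of rational connectives. It is \emph{damped} if $0<\ell_i<1$ for some piece $\ell$ of one of its members and some $i$. A set of \luka{} connectives is never damped.

\paragraph{Programs and Models}
An \emph{$\F$-program} $\Pi$ is a finite set of rules $t\to H$, where $H$ is a relational atom and the body $t$ is built from relational atoms by connectives in $\F$. A \emph{database} $\tau$ assigns rational degrees in $(0,1]$, written in binary, to finitely many ground atoms. Rules are grounded over the constants of $\Pi$ and $\tau$. For safe rules and $\F=\{\otimes\}$ this restriction does not affect minimal models, and we recover MV-Datalog.

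Fix a rational $K\in(0,1]$ and let $\kappa=1-K$. An assignment $\nu$ of degrees in $[0,1]$ to ground atoms is a \emph{$K$-fuzzy model} of $(\Pi,\tau)$ if it extends $\tau$ and $\nu(H)\ge\nu(t)-\kappa$ for every ground rule $t\to H$. The inequality says that the \luka{} implication has degree at least $K$. A model is \emph{minimal} if it lies below every model.

For a fixed program, \ktruth{} is the following problem: given $\tau$, a ground atom $G$ and a rational $c$, does $\nu(G)\ge c$ hold in every $K$-fuzzy model $\nu$?

\paragraph{Mean-Payoff Games}
We write \mpg{} for the problem of deciding whether a finite set of constraints $z\ge\min\{x,y\}+c$, with integers $c$ in binary, has an integer solution. Up to negating the variables, this is the max-atom problem of \citet{BNR08}. It is polynomial-time equivalent to deciding the winner of a mean-payoff game \citep{MSS04,BM18}. Recent preprints give a quasi-polynomial algorithm for these games \citep{OAI26} and announce strongly polynomial bounds \citep{SP26}. Our proofs use neither.

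\paragraph{Standard Tools}
Linear programs can be solved in polynomial time \citep{Kha79}. The theory of $(\mathbb R,+,<,1)$ with rational coefficients has effective quantifier elimination \citep{FR75}. A continuous piecewise linear function on a box is a maximum of minima of its pieces \citep{Ovc02}. Subset Sum is NP-complete \citep{Karp72}.

\section{Minimal Fuzzy Models for \luka{} Connectives}\label{sec:luka}

We first describe minimal models as least fixed points. We then state the classification and prove it by treating one interval of truth degrees at a time.

\subsection{Minimal Models as Fixed Points}

Given $(\Pi,\tau)$, let $V$ consist of the ground atoms that occur in $\tau$ or in a ground rule, together with all nodes of the syntax trees of the ground bodies. For a fixed program, $n=|V|$ is polynomial in the size of $\tau$. Define the monotone map $\Phi\colon[0,1]^V\to[0,1]^V$ as follows.
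\begin{itemize}
\item For a leaf $v$ labelled by the atom $B$, let $\Phi_v(x)=x_B$.
\item For an inner node $v$ with connective $f$ and children $v_1,\dots,v_k$, let $\Phi_v(x)=f(x_{v_1},\dots,x_{v_k})$. The children are distinct coordinates.
\item For an atom $H$, let $\Phi_H(x)$ be the maximum of $\tau(H)$ (or $0$ if undefined) and of all $x_v-\kappa$, where $v$ is the root of the body of a ground rule with head $H$.
\end{itemize}
Let $\mu$ be the least fixed point of $\Phi$. It is also the least $x$ with $\Phi(x)\le x$.

\begin{lemma}\label{lem:fix}
The instance $(\Pi,\tau)$ has a $K$-fuzzy model if and only if $\mu$ extends $\tau$. In that case $\mu$, with degree $0$ for atoms outside $V$, gives its minimal $K$-fuzzy model. Moreover, \ktruth{} is in \conp{} for every $\F$-program.
\end{lemma}

\subsection{Classifying the Connectives}

A connective can only cause difficulty if its output can be fed back into its inputs. The following definition finds the ranges of degrees in which this is possible.

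\begin{definition}
A degree $\theta\in[0,1]$ is a \emph{barrier} of $\F$ if $f(u\vee\theta)\le f(u)\vee\theta$ for all $f\in\F$ and all $u$. A \emph{zone} is a maximal interval of degrees that are not barriers. A zone is \emph{long} if its length exceeds $\kappa$.
\end{definition}

In words, arguments below a barrier have no influence on values above it. The set of barriers is closed and contains $0$ and $1$. By quantifier elimination, the zones are finitely many open intervals with rational endpoints.

\begin{definition}
Let $f\in\F$ and $u\in(0,1)^k$. Suppose that $f=\min\{\ell,\ell'\}$ in a neighbourhood of $u$, for pieces with $\ell(u)=\ell'(u)$. We call $(f,u,i,j)$ a \emph{ridge} if
\[
\ell_i<\ell'_i\qquad\text{and}\qquad \ell_j>\ell'_j .
\]
A ridge is a \emph{valve} if $\ell'_j=0$. It lies \emph{in} an open interval $Z$ if $u_i,u_j,f(u)\in Z$.

A zone $Z$ is \emph{steep} if some $f\in\F$ agrees with a piece $\ell$ near a point $u\in(0,1)^k$ with $f(u)\in Z$ and $\sum_{i:\,u_i\in Z}\ell_i\ge2$.
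\end{definition}

At a valve, raising argument $j$ stops having an effect, and raising argument $i$ restores the effect. The simplest example is $\min$. Convex connectives have no ridges. Neither do connectives with only one non-constant piece, such as $\oplus$. We can now state our main result.

\begin{theorem}\label{thm:main}
Let $\F$ be a finite set of monotone \luka{} connectives with $\otimes\in\F$, and let $K\in(0,1]$ be rational.
\begin{enumerate}
\item If no long zone contains a valve, then for every $\F$-program $\mu$ is computable in polynomial time and \ktruth{} is in \ptime.
\item If some long zone contains a valve, but no such zone is steep, then \ktruth{} is polynomial-time Turing reducible to \mpg{} for every $\F$-program, and equivalent to \mpg{} for some $\F$-program.
\item If some long steep zone contains a valve, then \ktruth{} is in \conp{} for every $\F$-program, and \conp-complete for some $\F$-program.
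\end{enumerate}
Given $K$ and formulas for the connectives, it is decidable which case holds.
\end{theorem}

Any polynomial-time algorithm for mean-payoff games merges the first two cases and turns the theorem into a \ptime/\conp{} dichotomy.

\begin{example}
Every degree is a barrier of $\{\otimes\}$, and of $\{\otimes,\min,\max\}$. The tractability of MV-Datalog is thus the special case in which there are no zones.

If $\otimes,\oplus\in\F$, then the only zone is $(0,1)$, and it is long and steep. We are then in case~1 if $\F$ has no valve and in case~3 otherwise. Consider
\[
g(x,y)=\min\{1,\,2x+y,\,x+2y\}\qquad\text{and}\qquad g'(x,y)=\min\{1,\,2x,\,x+y\}.
\]
The set $\{\otimes,\oplus,\max,g\}$ is tractable, while $\{\otimes,\oplus,g'\}$ is \conp-complete.
\end{example}

\begin{example}
Let $h(x)=\clip_{[0,1]}(3x-1)$ and $\F=\{\otimes,\min,h\}$. A degree $\theta$ is a barrier exactly if $h(\theta)\le\theta$, so the only zone is $(1/2,1)$. It is steep and contains a valve. Hence \ktruth{} is in \ptime{} for $K\le1/2$, and \conp-complete for some program when $K>1/2$.
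\end{example}

\begin{example}
Case~2 also occurs. Let $K>2/3$ and $\F=\{\otimes,f\}$, where
\[
f(x,x',y)=\clip_{[0,1]}\max\bigl\{\min\{x+3y-2,\ x'+3y-2,\ 2y-1\},\ 12y-8\bigr\}.
\]
Wherever $f>1/2$, we have $y>2/3$ and $f=\min\{1,12y-8\}$. So $1/2$ is a barrier, and no zone above it contains a valve. No zone below $1/2$ is steep, because $f>0$ requires $y>1/2$ and $\otimes$ vanishes on $[0,1/2]^2$. The points $u=(0,0,2/3+\eta)$ with small $\eta>0$ show that $(0,1/3)$ contains no barrier. The zone containing this interval is long and has a valve at $(1/4,1/4,2/3)$.
\end{example}

\subsection{Computing Minimal Fuzzy Models}

We compute $\mu$ from the highest degrees downwards. Let $\theta<\theta'$ be rational barriers and let $I=[\theta,\theta']$. Suppose that $\mu\vee\theta'$ is known. Then so are the set $W=\{v\mid\mu_v\le\theta'\}$ of \emph{free} coordinates and the values of $\mu$ outside $W$. For $x\in I^W$, let $\hat x$ extend $x$ by these values. Define
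\[
\Psi_v(x)=\clip_I\Phi_v(\hat x)\quad(v\in W),\qquad m=(\mu\vee\theta)|_W .
\]

\begin{lemma}\label{lem:slice}
The least fixed point of $\Psi$ is $m$. If $I$ consists of barriers, or if $\theta'-\theta\le\kappa$, then it is reached from $\theta$ by $|W|$ applications of $\Psi$.
\end{lemma}

In a long zone, iteration may take exponentially many steps. Without valves, however, a cycle of increases continues until one of linearly many thresholds is reached, and we can jump there directly.

\begin{lemma}\label{lem:acc}
If $\F$ is not damped and has no valve in $(\theta,\theta')$, then $m$ is computable in polynomial time. The number of arithmetic operations is bounded by a polynomial in $n$ alone.
\end{lemma}

\begin{lemma}\label{lem:game}
If $\F$ consists of \luka{} connectives and $(\theta,\theta')$ is a zone that is not steep, then $m$ is computable in polynomial time with an oracle for \mpg.
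\end{lemma}

\subsection{Lower Bounds}

The reductions work in a small neighbourhood of a single degree. Let $p,b\in(0,1)$ be rational. A function $\varphi\colon\mathbb R^k\to\mathbb R$ is \emph{expressible from $p$ to $b$} if some term $t$ over $\F$, with rational constants in $(0,1]$, satisfies
\[
t(p+x_1,\dots,p+x_k)=b+\varphi(x)\qquad\text{for all $x$ near $0$.}
\]
A finite set of positively homogeneous functions is \emph{usable} if all its members are expressible from the same $p$ to the same $b>p+\kappa$. This gap pays for the loss of $\kappa$ in a rule application. For integers $1\le\Delta\le\Gamma$, let
\[
U_{\Gamma,\Delta}(x,y)=\Gamma x+\Delta\min\{0,y-x\}.
\]

\begin{lemma}\label{lem:normal}
Let $\F$ be as in Theorem~\ref{thm:main}. If a long zone contains a valve, then some $U_{\Gamma,\Delta}$ is usable. If that zone is steep, we can take $\Gamma\ge2$.
\end{lemma}

\begin{lemma}\label{lem:hard}
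Suppose that $\otimes\in\F$ and $U_{\Gamma,\Delta}$ is usable. Then for some $\F$-program the complement of \mpg{} reduces to \ktruth. If $\Gamma\ge2$, then \ktruth{} is \conp-hard for some $\F$-program.
\end{lemma}

For $\Gamma\ge2$, every use of $U_{\Gamma,\Delta}$ magnifies its input, and nothing need be available to undo this. The proof compensates by confining one degree to a Cantor-like set of $2^N$ points, which encode the candidate solutions of a Subset Sum instance.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The endpoints of the zones cut $[0,1]$ into a fixed number of closed intervals. Each consists of barriers or is the closure of a zone. Starting from $\mu\vee1=1$, we process them in decreasing order until we obtain $\mu\vee0=\mu$. We use Lemma~\ref{lem:slice} for intervals of barriers and for zones that are not long, and Lemma~\ref{lem:acc} for long zones without a valve. This covers case~1. In case~2 the remaining zones are not steep, so Lemma~\ref{lem:game} applies. By Lemma~\ref{lem:fix}, the answer to \ktruth{} can be read off $\mu$, and the problem is always in \conp.

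The lower bounds follow from Lemmas~\ref{lem:normal} and~\ref{lem:hard}. Barriers, valves and steepness are first-order definable over $(\mathbb R,+,<,1)$, using finite disjunctions over the pieces. The case distinction is therefore decidable.
\end{proof}

\section{Rational Connectives}\label{sec:rat}

Weighted means are a common way of combining confidence scores, but they are not \luka{} connectives. They make $\F$ damped, and iteration need not terminate at all. For such connectives we return to linear programming.

\subsection{Characterising Minimal Models by Linear Programs}

\begin{theorem}\label{thm:lp}
Let $\F$ be a finite set of monotone rational connectives without ridges, and let $K\in(0,1]$ be rational. For every $\F$-program, $\mu$ is computable in polynomial time, as the unique optimal solution of the last in a sequence of $O(n)$ linear programs.
\end{theorem}

We use the following affine forms on $I^W$, both here and in the proof of Lemma~\ref{lem:acc}. A \emph{threshold} is a non-constant form with non-negative coefficients on the free coordinates that is
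\begin{itemize}
\item $x_v-\theta'$ for some $v\in W$, or
\item $\ell-\ell'$ or $\ell-\theta'$, for pieces $\ell,\ell'$ of the connective at an inner node in $W$, applied to its children.
\end{itemize}
There are $O(n)$ thresholds. In this subsection $I=[0,1]$ and $W=V$.

Given $a\in[0,1]^V$, call a threshold $h$ \emph{pending} if $h(a)<0$, and let
\[
P_a=\{x\mid a\le x\le1\text{ and }h(x)\le0\text{ for all pending }h\}.
\]

\begin{lemma}\label{lem:convex}
If $\F$ has no ridge, then from a rational $a$ we can compute, in polynomial time, sets $L_v$ of affine functions such that $\Phi_v=\max L_v$ on $P_a$. Each member of $L_v$ is a piece of the connective at $v$ or, if $v$ is not an inner node, one of the affine expressions in the definition of $\Phi_v$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
We maintain a point $a\le\mu$, starting from $a=0$. Each round either finds $\mu$ or raises $a$ so that a pending threshold vanishes. There are thus $O(n)$ rounds.

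A round starts by solving
\begin{equation}\label{eq:lp}
\begin{array}{lll}
\text{minimise}& t\\
\text{subject to}& x_v\ge\ell(x)-t&\text{for } v\in V,\ \ell\in L_v,\\
& x\in P_a,\quad t\ge0 .
\end{array}
\end{equation}
This is feasible with $x=a$ and $t=1$. Let $t^*$ be the optimum. A second linear program fixes $t=t^*$ and minimises $\sum_vx_v$. Let $z$ be an optimal solution.

The point $z\wedge\mu$ lies in $P_a$, and by monotonicity $\Phi(z\wedge\mu)-t^*\le z\wedge\mu$. It is therefore feasible, and optimality gives $z\le\mu$. If $t^*=0$, then also $\Phi(z)\le z$, so $z=\mu$ and we stop. If $t^*>0$ and a pending threshold vanishes at $z$, we continue with $a:=z$.

Otherwise $t^*>0$ and all pending thresholds are negative at $z$. Let $J=\{v\mid a_v<1\}$, and let $T$ be the set of pairs $(v,\ell)$ with $\ell\in L_v$ and $z_v=\ell(z)-t^*$. These pairs have $z_v<1$, so $v\in J$. No $d\in\mathbb R_{\ge0}^J$ satisfies
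\[
d_v-\sum_{u\in J}\ell_ud_u\ge1\qquad\text{for all }(v,\ell)\in T,
\]
since $(z+\varepsilon d,\,t^*-\varepsilon)$ would then be feasible in \eqref{eq:lp} for small $\varepsilon>0$. By Farkas' lemma, a third linear program finds $y\in\mathbb R_{\ge0}^T$ with sum $1$ such that
\[
Y_u:=\sum_{\ell:\,(u,\ell)\in T}y_{u,\ell}\ \le\sum_{(v,\ell)\in T}y_{v,\ell}\,\ell_u\qquad\text{for all }u\in J.
\]
Let $S=\{v\mid Y_v>0\}$, and let $A_{vu}=\sum_\ell y_{v,\ell}\,\ell_u/Y_v$ for $u,v\in S$. The matrix $A$ is non-negative and $Y\le YA$ on $S$, so its spectral radius is at least $1$. By the Perron--Frobenius theorem there is $w\in\mathbb R^S_{\ge0}$ with sum $1$ and $Aw\ge w$. A fourth linear program finds such a $w$, and we extend it by zeros.

Let $s^*$ be the largest $s$ with $z+sw\in P_a$. A pending threshold vanishes at $z+s^*w$, and we claim that this point is at most $\mu$. If not, let $s<s^*$ be largest with $z+sw\le\mu$. Then $z_v+sw_v=\mu_v$ for some $v\in S$. But
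\[
\mu_v\ge\Phi_v(z+sw)\ge\sum_\ell\frac{y_{v,\ell}}{Y_v}\,\ell(z+sw)=z_v+t^*+s(Aw)_v>\mu_v,
\]
a contradiction. We continue with $a:=z+s^*w$.

It remains to bound the size of the numbers. We take basic solutions throughout. The constraints for $y$ involve only coefficients of pieces, so $y$ and $w$ have size polynomial in $n$. The values $a$ and $t^*$ enter the first two programs only in right-hand sides. By Cramer's rule, a round multiplies the common denominator of $a$ and the data by an integer whose length is polynomial in $n$. All numbers therefore keep polynomial length.
\end{proof}

\citet{LSG22} interpret the \emph{strong existential quantifier} as a sum truncated at $1$, and use it in heads. In a body, and over the active domain, it is an iterated $\oplus$ of polynomial size. The algorithm above is polynomial in the size of the ground program, which gives the following.

\begin{corollary}
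For every rational $K\in(0,1]$, \ktruth{} is in \ptime{} for each program whose bodies are built from $\otimes$, $\oplus$, $\max$, rational weighted means, and strong existential quantification over the active domain.
\end{corollary}

\subsection{A Dichotomy}

\begin{theorem}\label{thm:rat}
Let $\F$ be a finite set of monotone rational connectives with $\otimes,\oplus\in\F$, and let $K\in(0,1]$ be rational. Then \ktruth{} is in \ptime{} for every $\F$-program if
\begin{enumerate}
\item $\F$ has no ridge, or
\item $\F$ has no valve and is not damped.
\end{enumerate}
Otherwise \ktruth{} is \conp-complete for some $\F$-program.
\end{theorem}

The two tractable classes cannot be mixed. With $g(x,y)=\min\{1,2x+y,x+2y\}$, both $\{\otimes,\oplus,g\}$ and $\{\otimes,\oplus,x/2\}$ are tractable, but their union is \conp-complete. This needs one more reduction.

\begin{lemma}\label{lem:fold}
Let $\otimes\in\F$, let $A,\Delta\ge1$ be integers, and let $\lambda\in(0,1)$ be rational. If
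\[
\{\,x+y,\quad \lambda x,\quad A(x+y)+\Delta x,\quad A(x+y)+\Delta\min\{x,y\}\,\}
\]
is usable, then \ktruth{} is \conp-hard for some $\F$-program.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rat}]
The upper bounds are Theorem~\ref{thm:lp}, Lemma~\ref{lem:acc} with $I=[0,1]$, and Lemma~\ref{lem:fix}. Suppose now that $\F$ has a valve, or is damped and has a ridge.

Fix rationals $0<p<\min\{1/2,K\}$ and $p+\kappa<b<1$. Applying $\otimes$ or $\oplus$ with a constant translates a neighbourhood of any rational degree in $(0,1)$ to a neighbourhood of any other. Hence the homogeneous functions expressible from $p$ to $b$ are closed under composition. They include $x+y$, since $2p<1$, and thus all linear forms with non-negative integer coefficients.

Take a ridge, and let it be a valve if there is one. Nearby points on the rational hyperplane $\ell=\ell'$ have the same property, so we may assume that $u$ is rational. The connective takes values on both sides of $f(u)$ near $u$, so $0<f(u)<1$. We can therefore express $\min\{\ell_ix+\ell_jy,\ \ell'_ix+\ell'_jy\}$.

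Choose positive integers $a,a'$ such that $\ell_ia$, $\ell'_ja'$ and $\Delta:=(\ell'_i-\ell_i)a=(\ell_j-\ell'_j)a'$ are integers. Substituting $ax$ and $a'y$ yields
\[
\ell_ia\,x+\ell'_ja'\,y+\Delta\min\{x,y\}.
\]
For a valve, twice this function is $U_{2\ell_ia+2\Delta,\,2\Delta}$, and Lemma~\ref{lem:hard} applies. Otherwise, adding multiples of $x$ and $y$ gives $A(x+y)+\Delta\min\{x,y\}$ for an integer $A\ge1$. In this case $\F$ is damped, and a piece with a coefficient $\lambda\in(0,1)$ gives $\lambda x$. So Lemma~\ref{lem:fold} applies.
\end{proof}

\section{Conclusion \& Outlook}\label{sec:concl}

We have classified the data complexity of MV-Datalog under every finite extension by monotone \luka{} connectives. Accumulating evidence is not in itself a source of hardness. Entailment becomes \conp-complete when a valve and an amplifying connective share a range of degrees that is long enough to allow feedback. For rational connectives without ridges, minimal models can still be found by linear programming.

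Several questions remain. Our dichotomy for rational connectives assumes $\oplus$, and we do not know the classification without it. We have not treated negation or existential quantifiers in heads. Finally, our lower bounds use degrees of high precision. For \luka{} connectives this is needed, since iteration takes polynomial time when the common denominator is polynomially bounded. For damped connectives that argument is not available.

\appendix
\section{Proof Details}\label{sec:proofs}

\subsection{Upper Bounds}

\paragraph{Generic Segments}
Let $f$ be a $k$-ary connective. The hyperplanes $\ell=\ell'$, for distinct pieces, cut $(0,1)^k$ into open cells. On each cell $f$ is a single piece. Call a segment in $(0,1)^k$ \emph{generic} if it is contained in none of these hyperplanes and none of its points lies on two different ones.

A segment in a full-dimensional closed box within $[0,1]^k$ is a limit of parallel generic segments in the interior of that box. To see this, contract it slightly towards the centre and then translate it. The unsuitable translations lie in finitely many proper affine subspaces.

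Suppose that the slope of $f$ along a generic segment drops at an inner point $u$, where $f$ passes from $\ell$ to $\ell'$. Then $\ell=\ell'$ is the only hyperplane through $u$, and hence $f=\min\{\ell,\ell'\}$ in a neighbourhood of $u$.

\begin{proof}[Proof of Lemma~\ref{lem:fix}]
Evaluating the syntax trees extends any model to a vector $x$ with $\Phi(x)\le x$. Conversely, if $\Phi(x)\le x$, then each node is at least the value of its subterm. So the values of $x$ on atoms satisfy all rules to degree $K$ and are at least $\tau$. Thus $\mu$ satisfies the rules, is at least $\tau$, and lies below every model. This proves the first two claims.

The answer to \ktruth{} is negative exactly if some $x$ extending $\tau$ has $\Phi(x)\le x$ and $x_G<c$, where $x_G=0$ if $G\notin V$. After guessing a closed cell for the arguments of each inner node, we can check this by linear programming.
\end{proof}

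\begin{proof}[Proof of Lemma~\ref{lem:slice}]
Every barrier $\eta$ satisfies $\Phi(x\vee\eta)\le\Phi(x)\vee\eta$. This is the definition at inner nodes and is immediate at leaves and atoms. In particular,
\begin{equation}\label{eq:below}
\Phi(\hat x)\le\Phi(\mu\vee\theta)\le\mu\vee\theta\qquad\text{for all }x\in I^W\text{ with }x\le m .
\end{equation}
For such $x$ and $v\in W$ we get $\Phi_v(\hat x)\le\theta'$, and so $\Phi_v(\hat x)\le\Psi_v(x)$. By \eqref{eq:below} we have $\Psi(m)\le m$, so the least fixed point $x$ of $\Psi$ is at most $m$. It satisfies $\Phi(\hat x)\le\hat x$. Hence $\hat x\ge\mu$, and $x=m$.

Suppose that $I$ consists of barriers. We follow the argument behind Knuth's algorithm. Let $x^r$ be the $r$-th iterate, and suppose that $S=\{v\in W\mid x^r_v<m_v\}$ is non-empty. Put $\eta=\max_{v\in S}x^{r+1}_v$ and $y=\hat x^r\vee\eta$. For $v\in S$ we have $\Phi_v(\hat x^r)\le\eta$. For $v\notin S$, \eqref{eq:below} gives $\Phi_v(\hat x^r)\le\hat x^r_v$. As $\eta$ is a barrier, $\Phi(y)\le y$, so $\mu\le y$ and $m_v\le\eta$ on $S$. The coordinate attaining $\eta$ therefore leaves $S$ in the next step.

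Suppose instead that $\theta'-\theta\le\kappa$. Then $x_v-\kappa\le\theta$ for every free $v$, so $\Psi_H$ is constant for every free atom $H$. All remaining dependencies are acyclic, and $|W|$ steps suffice.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:acc}]
We first show that an increase persists until a threshold is reached.

\smallskip\noindent\emph{Claim.}
Let $w$, $w'=w+se_j$ and $w''=w'+te_j$ lie in $I^W$, where $s>0$ and $t\ge0$. Suppose that $\Psi_v(w')>\Psi_v(w)$, and that no threshold with positive $j$-th coefficient vanishes on the segment $[w,w'']$. Then $\Psi_v(w'')\ge\Psi_v(w')+t$.

\smallskip
If $v$ is a leaf or an atom, then $\Psi_v$ is convex along the segment with slopes $0$ and $1$, and the claim is clear. Let $v$ be an inner node with connective $f$, and identify points with the corresponding tuples of arguments.

By assumption $f(w)<f(w')$, $f(w)<\theta'$ and $\theta<f(w')$. Also $f(w'')<\theta'$. Otherwise $f$ would first reach $\theta'$ along a piece $\ell$ with $\ell_j>0$, and the threshold $\ell-\theta'$ would vanish there. These strict inequalities and the condition on thresholds survive small perturbations of all arguments, including the fixed ones. By continuity, it suffices to prove $f(w'')\ge f(w')+t$ for a generic segment whose free arguments lie in $(\theta,\theta')$.

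As $\F$ is not damped, each slope of $f$ along the segment is $0$ or at least $1$. If the inequality fails, then $f$ is constant on a subsegment of $[w',w'']$. Extend this subsegment downwards as far as $f$ stays constant, and let $u$ be its lower end. Then $f(w')\le f(u)\le f(w'')$, so $u\neq w$ and $f(u)\in(\theta,\theta')$. The slope drops at $u$, so $f=\min\{\ell,\ell'\}$ near $u$ with $\ell_j>0=\ell'_j$. The form $\ell-\ell'$ vanishes at $u$ and hence is not a threshold. So $\ell_i<\ell'_i$ for some free argument $i$. This is a valve in $(\theta,\theta')$, a contradiction. The claim is proved.

\smallskip
The algorithm maintains a point $x^0\le m$, initially $\theta$. Let $N=|W|$. A round computes $x^{r+1}=x^r\vee\Psi(x^r)$ for $r=0,\dots,N$. All these points are at most $m$. If $x^{N+1}=x^N$, then $x^N=m$ and we stop. If some threshold has different signs in $\{-,0,+\}$ at $x^0$ and $x^{N+1}$, the next round starts from $x^{N+1}$.

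Otherwise we trace an increase backwards. Choose a coordinate $v_{N+1}$ that increases in the last step. Suppose that $r\ge1$ and that $v=v_{r+1}$ increases from $x^r$ to $x^{r+1}$. Then
\[
\Psi_v(x^r)=x^{r+1}_v>x^r_v\ge\Psi_v(x^{r-1}).
\]
Move from $x^{r-1}$ to $x^r$ one coordinate at a time. Let $v_r$ be the last coordinate whose change increases $\Psi_v$, and let this change lead from $w$ to $w'$. Then $\Psi_v(w')=x^{r+1}_v$.

Each threshold with positive coefficient at $v_r$ strictly increases during the round without changing sign. It is therefore non-zero at all points between $x^0$ and $x^{N+1}$. Let $t_r$ be the least $t>0$ such that one of these thresholds vanishes at $x^r+te_{v_r}$. It exists because of the threshold $x_{v_r}-\theta'$. For $t<t_r$, none of them vanishes on $[w,w'+te_{v_r}]$. The claim, monotonicity and continuity give
\begin{equation}\label{eq:push}
\Psi_{v_{r+1}}(x^r+te_{v_r})\ge x^{r+1}_{v_{r+1}}+t\qquad\text{for }0\le t\le t_r .
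\end{equation}

There are indices $1\le a<b\le N+1$ with $v_a=v_b$. Let $t^*=\min_{a\le r<b}t_r$ and $\delta_r=m_{v_r}-x^r_{v_r}$. For $a\le r<b$, applying \eqref{eq:push} with $t=\min\{\delta_r,t^*\}$ shows that $\delta_{r+1}\ge\min\{\delta_r,t^*\}$. Hence $\delta_r\ge\min\{\delta_a,t^*\}$ for $a\le r\le b$. Since $v_b$ increases in step $b$, we have $\delta_b<\delta_a$, so this minimum must be $t^*$. Choose $r$ with $a\le r<b$ and $t_r=t^*$. Then $x^r+t^*e_{v_r}\le m$, and a threshold has changed sign at this point. The next round starts from there.

The starting points increase, so each threshold changes sign at most twice. There are thus $O(n)$ rounds, each with polynomially many arithmetic operations. Each application of $\Psi$ and each jump multiplies the common denominator by at most a constant depending on $\F$. All numbers therefore have polynomial length.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
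Let $D$ be a common denominator of $\kappa$, $\theta$, $\theta'$ and the degrees in $\tau$. The map $\Phi$ preserves multiples of $1/D$, so $\mu$ and $m$ consist of such multiples.

Let $v\in W$ be an inner node with connective $f$. Consider a generic segment along which only the free arguments vary, within $(\theta,\theta')$. Inside a cell, wherever $f\in(\theta,\theta')$, the coefficients of the free arguments sum to at most $1$, because the zone is not steep. Elsewhere on the segment, apart from finitely many points, $\clip_If$ is locally constant. Passing to limits shows that $\Psi_v$ is $1$-Lipschitz for the maximum norm. Its pieces have non-negative integer coefficients, so each has the form $c$ or $x_u+c$, where $c$ is a multiple of $1/D$.

Write $\Psi_v$ as a maximum of minima of these pieces. The number of arguments and pieces is bounded, so exhaustive search finds such a representation in polynomial time. At leaves and atoms it is explicit.

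Now $m_v\le c$ holds exactly if the system $x\ge\Psi(x)$, $\theta\le x\le\theta'$, $x_v\le c$ has a solution, and then $m$ is one. Let $c$ be a multiple of $1/D$ and scale the system by $D$. Split maxima into separate constraints, and split minima into binary ones using new variables. Express all constants relative to a new variable $o$, so that an upper bound $x\le c$ becomes $o\ge\min\{x,x\}-c$. The result is an instance of \mpg. Its solutions are closed under translation, so we may assume $o=0$. Binary search over $c$ determines each $m_v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Only inner nodes need an argument. Let $v$ have connective $f$, and restrict $a$ to the children of $v$. Let $P$ be the polytope of argument tuples defined by $a\le y\le1$ and by the pending thresholds that come from $v$. It contains the projection of $P_a$. Let $J=\{i\mid a_i<1\}$.

Consider the points of $P$ at which all these pending thresholds are negative and $a_i<y_i<1$ for $i\in J$. They form a dense convex subset of $P$. On a segment between two such points, every non-pending threshold that involves a coordinate in $J$ is positive. Thresholds that involve no coordinate in $J$ are constant in the direction of the segment. Hence no threshold of the form $\ell-\ell'$ vanishes on a sufficiently close parallel generic segment.

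Suppose that the slope of $f$ drops at a point $u$ of this generic segment, from $\ell$ to $\ell'$. Neither $\ell-\ell'$ nor $\ell'-\ell$ is a threshold, so their coefficients take both signs and $u$ gives a ridge. As there are no ridges, $f$ is convex on the segment. By continuity it is convex on $P$.

Let $L_v$ consist of the pieces that are at most $f$ on $P$. By convexity, it includes each piece that agrees with $f$ on a relatively open part of $P$. These parts are dense, so $f=\max L_v$ on $P$. The dimension and the number of constraints are bounded, so $L_v$ is computable in polynomial time.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
Let $Z$ be the zone. For rationals $a,c\in(0,1)$, write $a\leadsto c$ if $x\mapsto\lambda x$ is expressible from $a$ to $c$ for some integer $\lambda\ge1$. This relation is transitive. It holds whenever $c\le a$, by the term $x\otimes(1-a+c)$. We first show that it holds for all rationals $a,c\in Z$.

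Let $\theta\in Z$, and choose $f,u$ with $f(u\vee\theta)>f(u)\vee\theta$. Raise the coordinates of $u$ that are below $\theta$ to $\theta$, one at a time, and consider the last step that increases $f$. In this step there are points $w$ and $w+se_i$, with $s>0$, such that
\[
w_i+s<\theta<f(w)<f(w+se_i).
\]
By continuity we may take both points rational and in $(0,1)^k$. Around some rational point between them, $f$ has a constant positive integer slope in direction $e_i$. So there are $a'<\theta<c'$ with $a'\leadsto c'$.

Now let $a,c\in Z$ be rational and put $\theta=\sup\{c''\mid a\leadsto c''\}$. If $\theta\le c$, then $\theta\in Z$, and $a\leadsto a'\leadsto c'>\theta$ is a contradiction. Hence $\theta>c$ and $a\leadsto c$.

Fix rationals $p,b\in Z$ with $b>p+\kappa$. Take a valve $(f,u,i,j)$ in $Z$. Moving along the hyperplane $\ell=\ell'$, we may assume that $u$ is rational. Compose $f$ with terms for $p\leadsto u_i$, $p\leadsto u_j$ and $f(u)\leadsto b$, and fix its other arguments. This expresses, from $p$ to $b$, a function
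\[
\varphi(x,y)=\min\{\alpha x+\beta y,\ \gamma x\}\qquad\text{with integers }\beta\ge1\text{ and }\gamma>\alpha\ge0.
\]

Call a homogeneous function \emph{available} if it is expressible from $p$ to $p$. Available functions include $0$ and are closed under composition. By applying $\otimes$ with a constant, we can move the output of $\varphi$ to $p$ or to any rational degree near $p$. Thus $\varphi$ is available. For a small rational $\eta>0$ and $x,y$ near $0$, we have
\[
\varphi(x,\eta)=\gamma x\qquad\text{and}\qquad\varphi(x,y-\eta)+\beta\eta=\alpha x+\beta y.
\]
So these two functions are available too, and with them $\alpha x$ and $\beta x$.

We next find available maps $\sigma x$ and $\sigma'x$, for positive integers with $(\gamma-\alpha)\sigma=\beta\sigma'$. If $\alpha=0$, take $\sigma=\beta$ and $\sigma'=\gamma$. If $\alpha>0$, then $\alpha(\beta x)+\beta(\alpha y)=\alpha\beta(x+y)$ is available. A complete binary tree of this operation, of depth $h$ and with leaves $x$ or $0$, gives $(\alpha\beta)^hrx$ for any integer $0\le r\le2^h$. For large $h$, take $\sigma=(\alpha\beta)^h\beta$ and $\sigma'=(\alpha\beta)^h(\gamma-\alpha)$. In both cases
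\[
\varphi(\sigma x,\sigma'y)=U_{\gamma\sigma,\,(\gamma-\alpha)\sigma}(x,y).
\]

If $Z$ is steep, take a rational witness $u$ with connective $f$. Feed terms for $p\leadsto u_i$, in a common variable, into all arguments with $u_i\in Z$, and follow with $f(u)\leadsto p$. This makes $\Lambda x$ available for an integer $\Lambda\ge2$, and we compose with it. Finally, we compose with $p\leadsto b$. These last steps multiply $\Gamma$ and $\Delta$ by the same positive integer.
\end{proof}

\paragraph{Encoding Constraints}
Let $\otimes\in\F$, and let $E$ be a usable set, with degrees $p,b$ and terms $t_\varphi$. An \emph{$E$-system} consists of constraints $z\ge0$ and
\begin{equation}\label{eq:con}
z\ge\varphi(x_1-d_1,\dots,x_k-d_k)+c .
\end{equation}
Here $\varphi\in E$, $z$ is a variable, each $x_i$ is a variable or $0$, and $c$ and $d_i\ge0$ are rationals. Consider the fixed program with the rule $\mathit{Pos}(z)\to\Val(z)$ and, for each $\varphi\in E$, the rule
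\[
t_\varphi\bigl(\Val(x_1)\otimes D_1(r),\dots,\Val(x_k)\otimes D_k(r)\bigr)\otimes C_\varphi(r,x_1,\dots,x_k,z)\to\Val(z).
\]
The constants in $t_\varphi$ are replaced by ground atoms whose degrees are set in the database.

Given a system and an integer $M\ge1$ that bounds all $|c|$ and $d_i$, let $\varepsilon=\varepsilon_0/M$ for a sufficiently small fixed rational $\varepsilon_0>0$. Put $\tau(\Val(0))=p$, and $\tau(\mathit{Pos}(z))=p+\kappa$ for each constraint $z\ge0$. For each constraint $r$ of the form \eqref{eq:con}, put
\[
\tau(D_i(r))=1-\varepsilon d_i,\qquad \tau(C_\varphi(r,x_1,\dots,x_k,z))=1-b+p+\kappa+\varepsilon c .
\]
These degrees lie in $(0,1]$ because $p+\kappa<b<1$.

If the atoms $\Val(x_i)$ have degrees $p+\varepsilon y_i$ with $|y_i|\le M$, then the body belonging to $r$ has degree $p+\kappa+\varepsilon(\varphi(y-d)+c)$. A body whose $C_\varphi$-atom has degree $0$ has degree $0$. For a model $\nu$, write $\bar z=(\nu(\Val(z))-p)/\varepsilon$. We obtain two properties, the second by monotonicity.
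\begin{enumerate}
\item[(E1)] Every solution of the system with values in $[-M,M]$ equals $z\mapsto\bar z$ for some $K$-fuzzy model.
\item[(E2)] Every $K$-fuzzy model has $\bar z\ge0$ for each constraint $z\ge0$. For each constraint \eqref{eq:con}, it has $\bar z\ge\varphi(y-d)+c$ whenever $y\in[-M,M]^k$ and $y_i\le\bar x_i$ for all $i$.
\end{enumerate}

A \emph{circuit} is an $E$-system with a distinguished variable $\xi$ and the constraint $\xi\ge0$, in which the other variables are ordered. Each of them is the left-hand side of at least one constraint, and its constraints use only $\xi$, $0$ and earlier variables on the right. A value of $\xi$ thus determines least values for all other variables. The circuit \emph{accepts} this value if the constraints with left-hand side $\xi$, called \emph{tests}, then hold.

For $\xi\in[0,R]$, the least values are bounded in absolute value by a number $M\ge R$ computable in polynomial time, since the functions in $E$ have fixed Lipschitz constants. Encode the circuit with this $M$, enlarged if necessary to bound its constants. By (E1), an accepted $\xi\in[0,R)$ gives a model with $\bar\xi<R$. Conversely, take a model with $\bar\xi<R$. By (E2) and induction, each $\bar z$ is at least the least value of $z$ for $\bar\xi$. Applying (E2) to the tests shows that $\bar\xi$ is accepted. Hence
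\begin{equation}\label{eq:accept}
\text{some $\xi\in[0,R)$ is accepted}\iff\text{$\nu(\Val(\xi))<p+\varepsilon R$ in some $K$-fuzzy model $\nu$.}
\end{equation}

\paragraph{Recognising Digit Sums}
For positive integers $d=(d_1,\dots,d_N)$, let
\[
R_k=\sum_{j>k}d_j,\qquad C(d)=\Bigl\{\sum_ks_kd_k\Bigm| s\in\{0,1\}^N\Bigr\}.
\]
We say that $E$ \emph{has recognisers} if there is an integer $\Gamma\ge2$ with the following property. Given $d$ with $d_k\ge\Gamma^{N+1}R_k$ for all $k\ge1$, and an integer $T\ge0$, we can build in polynomial time a circuit such that, for $0\le\xi\le R_0-T$,
\begin{itemize}
\item if $\xi+T\in C(d)$, then $\xi$ is accepted, and
\item if $\xi$ is accepted, then $\xi+T$ is at distance less than $1/2$ from $C(d)$.
\end{itemize}

\begin{lemma}\label{lem:rec}
If $\otimes\in\F$ and some usable set has recognisers, then \ktruth{} is \conp-hard for some $\F$-program.
\end{lemma}

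\begin{proof}
Take a Subset Sum instance with positive integers $g_1,\dots,g_N$ and target $T$. We may assume $0\le T<S:=\sum_kg_k$. Let
\[
Q=4\Gamma^{N+1}+S,\qquad d_k=Q^{N+1-k},\qquad d'_k=d_k+g_k,\qquad R=\sum_kd_k .
\]
Since $\sum_{j>k}d'_j\le4Q^{N-k}$, both $d$ and $d'$ satisfy the growth condition. Join the circuits for $(d,0)$ and $(d',T)$, sharing only $\xi$. The guarantees of both apply to all $\xi\in[0,R)$.

If $\sum_ks_kg_k=T$, then not all $s_k$ are $1$. So $\xi=\sum_ks_kd_k$ is less than $R$, and it is accepted. Conversely, suppose that some $\xi\in[0,R)$ is accepted. Then there are $s,s'\in\{0,1\}^N$ such that the integers $T+\sum_ks_kd_k$ and $\sum_ks'_kd'_k$ differ by less than $1$, and are therefore equal. It follows that $T\equiv\sum_ks'_kg_k\pmod Q$. Both sides lie in $[0,Q)$, so $s'$ solves the instance. Now apply \eqref{eq:accept}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
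Let $E=\{U_{\Gamma,\Delta}\}$.

\smallskip\noindent\emph{The case $\Gamma=1$.}
Here $U_{\Gamma,\Delta}=\min$, so an instance of \mpg{} is an $E$-system. Suppose that it has $N$ variables and constants of absolute value at most $L$. In a solution, any gap larger than $L$ between consecutive values can be shrunk to $L$. A satisfiable instance therefore has a solution in $[0,NL]$.

Add a variable $g$, and the constraints $z\ge0$ and $g\ge\min\{z,z\}$ for each original variable $z$. Encode the system with $M=NL+1$. If the instance is satisfiable, (E1) gives a model with $\bar g<M$. Conversely, in such a model (E2) gives $\bar z\ge0$ and $\bar g\ge\min\{\bar z,M\}$, so $\bar z<M$. By (E2) again, the values $\bar z$ solve the instance, and so do their integer parts. The instance is thus unsatisfiable exactly if $\nu(\Val(g))\ge p+\varepsilon M$ in all models.

\smallskip\noindent\emph{The case $\Gamma\ge2$.}
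As \mpg{} is in NP, it suffices by Lemma~\ref{lem:rec} to construct recognisers. Every constraint
\begin{equation}\label{eq:gate}
z\ge\Gamma x+\min\{c,\ \Delta(y-x)+c'\}
\end{equation}
with rational $c,c'$ has the form \eqref{eq:con}. Indeed, its right-hand side is $U_{\Gamma,\Delta}(x-\delta,y-\delta')+c+\Gamma\delta$ for any $\delta,\delta'\ge0$ with $\delta-\delta'=(c'-c)/\Delta$. In particular, $z\ge\Gamma x+c$ is allowed, by taking $y=x$ and $c'=c$.

Let $d$ and $T$ be given. Write $X=\xi+T$, $\rho_k=\Gamma^{k-N-1}$ and $h_k=\rho_kd_k$. For $1\le k\le N$, the growth condition, $\Delta\le\Gamma$ and $\rho_k\le1/2$ give
\begin{equation}\label{eq:sep}
\Delta^kR_k\le h_k\qquad\text{and}\qquad\Delta^kR_k+h_k\le\Delta^kd_k .
\end{equation}
Let $b_0$ stand for $0$ and $a_0$ for $X$. For $k=1,\dots,N$, abbreviate
\[
w=\Delta(a_{k-1}-b_{k-1}),\qquad w'=w-\Delta^kd_k+h_k .
\]
Introduce variables with the least values
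\begin{align*}
b_k&=\Gamma b_{k-1}+\max\bigl\{0,\ \min\{h_k,w'\}\bigr\},\\
a_k&=\Gamma b_{k-1}+\max\bigl\{\min\{\Delta^kR_k,w\},\ \min\{h_k+\Delta^kR_k,w'\}\bigr\},\\
t_k&=\Gamma b_{k-1}+\min\bigl\{h_k,\ w-\Delta^kR_k+\rho_kR_k\bigr\}.
\end{align*}
Each needs at most two constraints \eqref{eq:gate}, with $T$ absorbed in the constants. The $k$-th test is $X\ge t_k/\rho_k$. It is written as a chain of $N+1-k$ multiplications by $\Gamma$.

Let $X\in[0,R_0]$. We show by induction that, if the first $k$ tests hold, then $X=q+r$ with $q=\sum_{j\le k}s_jd_j$ for some digits $s_j\in\{0,1\}$, and
\[
0\le r\le R_k,\qquad b_k=\rho_kq,\qquad a_k-b_k=\Delta^kr .
\]
This is clear for $k=0$. Assume it for $k-1$, so that $w=\Delta^kr$ and $r\le d_k+R_k$. With $\Lambda=\Delta^k/\rho_k\ge2$, the $k$-th test reads
\[
r\ge\min\{d_k,\ R_k+\Lambda(r-R_k)\}.
\]
It holds exactly if $r\le R_k$ or $r\ge d_k$.
\begin{itemize}
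\item If $r\le R_k$, then $w'\le0$ by \eqref{eq:sep}. So $b_k=\Gamma b_{k-1}$ and $a_k-b_k=\Delta^kr$. We take $s_k=0$.
\item If $r\ge d_k$, then $w'=h_k+\Delta^k(r-d_k)$ lies between $h_k$ and $h_k+\Delta^kR_k$. By \eqref{eq:sep}, $b_k=\Gamma b_{k-1}+h_k$ and $a_k-b_k=\Delta^k(r-d_k)$. We take $s_k=1$.
\end{itemize}
This completes the induction. As $R_N=0$, acceptance implies $X\in C(d)$.

Conversely, let $X=\sum_js_jd_j$. The remainder $\sum_{j\ge k}s_jd_j$ is at most $R_k$ if $s_k=0$, and at least $d_k>R_k$ if $s_k=1$. The induction therefore recovers these digits, and every test holds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fold}]
We construct recognisers with $\Gamma=2A+\Delta$ and apply Lemma~\ref{lem:rec}. The circuit repeatedly folds an interval onto itself. Repeated reflection is a familiar way to describe exponentially many cases, used for instance by \citet{BN01}. To keep all operations monotone, we store the folded quantity as the difference of two variables.

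Let $d$ and $T$ be given, and put $o=R_0/2-T$ and $d_{N+1}=0$. Introduce variables with the least values $a_0=2\xi-o$, $b_0=o$ and, for $1\le k\le N+1$,
\begin{align*}
a_k&=A(a_{k-1}+b_{k-1})+\Delta\max\{a_{k-1},b_{k-1}\}-\Delta^kd_k/2,\\
b_k&=A(a_{k-1}+b_{k-1})+\Delta\min\{a_{k-1},b_{k-1}\}+\Delta^kd_k/2 .
\end{align*}
The maximum is given by two constraints. Let $w_0=\xi-o$ and $w_k=|w_{k-1}|-d_k/2$. By induction,
\[
a_k=\Gamma^k\xi+\Delta^kw_k,\qquad b_k=\Gamma^k\xi-\Delta^kw_k .
\]
In particular, $a_{N+1}=\Gamma^{N+1}\xi+\Delta^{N+1}|w_N|$.

Unwinding $w_{k-1}=\pm(w_k+d_k/2)$ gives $w_0=\sum_{k\le N}\pm d_k/2\pm w_N$. So some element of $C(d)$ is at distance $|w_N|$ from $\xi+T$. Conversely, if $\xi+T\in C(d)$, then $w_0$ has the form $\sum_k\pm d_k/2$. Since $d_k\ge R_k$, induction shows that $w_k$ has the form $\sum_{j>k}\pm d_j/2$, and hence $w_N=0$.

Choose the least $h$ with $\lambda^h\le1/(4R_0\Gamma^{2N+2})$, and let
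\[
\rho=\lambda^h\lfloor\lambda^{-h}\Gamma^{-N-1}\rfloor .
\]
Then $\rho\,\Gamma^{N+1}=1-\eta$ with $0\le\eta\le1/(4R_0\Gamma^{N+1})$. Multiplication by $\rho$ takes polynomially many additions and multiplications by $\lambda$, using the binary expansion of the integer factor. We add the test $\xi\ge\rho\,a_{N+1}$, which is equivalent to
\[
\rho\,\Delta^{N+1}|w_N|\le\eta\,\xi .
\]
For $0\le\xi\le R_0$, this holds if $w_N=0$, and it implies $|w_N|\le\eta R_0\Gamma^{N+1}/(1-\eta)\le1/3$. The circuit is therefore a recogniser.
\end{proof}

\end{document}
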